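\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}

\title{Note on the limits of solvability conditions for discounted continuous-time Markov decision processes with a lower bounding function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} This paper concerns discounted continuous-time Markov decision processes (CTMDPs) with a denumerable state space, compact action sets and continuous transition rates, in which a drift function $w$ bounds the negative parts of the cost rates. Guo, Piunovskiy and Zhang proved that a second drift function guarantees stationary optimal policies for all such lower semicontinuous cost rates, with or without constraints. We ask what can replace the second drift function when explosion is allowed. For the constrained problems we give a necessary and sufficient condition: the expected discounted integral of $w$ is continuous in the deterministic stationary policy. For the unconstrained problems we show that no condition of drift type is necessary and sufficient. Indeed, among the two-action models with $w\equiv1$, those solvable for all cost rates bounded from below form a complete coanalytic set. The obstruction comes from the one-sided bound, since the corresponding set for bounded cost rates is Borel and strictly larger.
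\bigskip

\section{Introduction}
This paper concerns discounted continuous-time Markov decision processes (CTMDPs) with a lower bounding function $w$. Thus $w$ satisfies a drift inequality and dominates the negative parts of the cost rates, and nothing is assumed about the size of their positive parts. Guo, Piunovskiy and Zhang \cite{GPZ} proved that, under compactness-continuity conditions and in the presence of a second drift function, the unconstrained problem has a deterministic stationary optimal policy, and the constrained problem has a stationary optimal policy. The second drift function does not involve the cost rates, so their theorem solves all these problems at once. We ask how far this hypothesis can be weakened if the conclusions are to be kept.

One might expect an exact drift condition. The second drift function serves to exclude the explosion of a transformed process, and for a single denumerable Markov chain, nonexplosion is equivalent to a drift condition; see \cite{Spieksma}, and \cite{Zhang} for extensions. However, an exact condition for solvability has to cover explosive models too. These are admitted by the first drift inequality, and by the theory for nonnegative cost rates \cite{Feinberg}.

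By \cite{Feinberg}, the question is one about a total cost discrete-time Markov decision process (DTMDP) with costs of both signs, which need not be absorbing. The classical sufficient condition there is Sch\"al's tail condition, which is uniform over all strategies \cite{Schal}. Constrained problems with costs of both signs are solved in \cite{FJN} in the discounted case under uniform tail and integrability conditions, and in \cite{DG} under a Slater condition and the finiteness of auxiliary convex programs. The closest exact results concern absorbing models. For these, uniform absorption is equivalent to the continuity of the occupation measure in the strategic measure \cite{PZ}, and to the compactness of the set of occupation measures \cite{DP}. Examples without optimal strategies are given in \cite{FJN,PZ}. They show that particular hypotheses cannot be omitted, but leave open whether a better hypothesis could be exact.

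We obtain three results, all for denumerable state spaces. First, all the constrained problems are solvable if and only if the expected discounted integral of $w$ is continuous on the set of deterministic stationary policies. This condition also solves the unconstrained problems, so it is the weakest one under which the whole theorem of \cite{GPZ} holds. It is strictly weaker than Sch\"al's condition for the cost rate $-w$. Second, and this is the main construction, we associate a two-action model with $w\equiv 1$ to every tree on the integers. Each of these models is solvable for all bounded cost rates, but it is solvable for all cost rates bounded from below exactly when the tree has no infinite branch. Third, we deduce that the latter property is complete coanalytic. Hence no condition requiring the existence of test functions subject to Borel relations can characterize it. In the same class of models, the corresponding properties for bounded cost rates and for constrained problems are Borel. The difficulty is thus specific to the unconstrained problem with a lower bounding function.

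Excluding characterizations by a complexity bound is a standard idea of descriptive set theory, see \cite{Kechris}. Well-founded trees were used in \cite{MS} for a different property of controlled probabilistic systems, namely a finite expected termination time under every scheduler.

Section \ref{sec2} sets up the problems. Section \ref{sec3} contains the statements and their proofs, and Section \ref{sec4} concludes. The known results that we use are stated in the appendix, apart from the reduction to discrete time, which is Lemma \ref{reduction}.

\section{Model description and problem statement}\label{sec2}

We use the CTMDP $\{S,A,A(\cdot),q\}$ of Section 2 of \cite{GPZ} with a denumerable state space $S$, identified with $\{0,1,\dots\}$ when convenient. Here $A$ is a Borel space with a metric $d$, and $\K:=\{(x,a):a\in A(x)\}$. The transition rate $q(y|x,a)$ is conservative and stable, and $q_x(a):=-q(x|x,a)$. Let $\Pi$ be the class of all history-dependent randomized policies. The set of deterministic stationary policies is $F:=\prod_{x\in S}A(x)$, with the product topology. The controlled process $\{\xi_t\}$ incurs no cost after an explosion. The discount factor $\alpha>0$ is fixed, and $I$ is the indicator function.

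The following condition is in force throughout. It consists of the requirements of \cite{GPZ} on the dynamics, without the second drift function.

\begin{condition}\label{basic}
There are a function $w:S\to[1,\infty)$ and a constant $\rho\in(0,\alpha)$ such that the following hold.
\begin{itemize}
\item[(a)] $\sum_y w(y)q(y|x,a)\le\rho w(x)$ for all $(x,a)\in\K$.
\item[(b)] Each $A(x)$ is compact, and $\sum_{y\ne x}u(y)q(y|x,a)$ is continuous in $a\in A(x)$ whenever $u/w$ is bounded.
\end{itemize}
\end{condition}

Let ${\cal C}_l$ be the class of lower semicontinuous functions $c:\K\to(-\infty,\infty]$ such that $c^-/w$ is bounded. Let ${\cal C}_b$ be the class of continuous functions $c$ such that $|c|/w$ is bounded. For $c\in{\cal C}_l$, put
\[
J(x,\pi,c):=E_x^\pi\left[\int_0^\infty e^{-\alpha t}\int_A c(\xi_t,a)\pi(da|\omega,t)dt\right],\qquad J^*(x,c):=\inf_{\pi\in\Pi}J(x,\pi,c).
\]
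A policy is optimal for $c$ if it attains this infimum for every $x$. For a fixed $x\in S$, cost rates $c_0,\dots,c_N\in{\cal C}_l$ and real numbers $d_1,\dots,d_N$, the constrained problem reads
\begin{equation}\label{constrained}
\mbox{Minimize over $\pi\in\Pi$: } J(x,\pi,c_0)\quad\mbox{such that}\quad J(x,\pi,c_j)\le d_j,~j=1,\dots,N.
\end{equation}

\begin{definition}
The model has
\begin{itemize}
\item property {\rm(B)} if every $c\in{\cal C}_b$ admits a deterministic stationary optimal policy;
\item property {\rm(L)} if every $c\in{\cal C}_l$ admits a deterministic stationary optimal policy;
\item property {\rm(C)} if every problem (\ref{constrained}) having a feasible policy with a finite value admits a stationary optimal policy.
\end{itemize}
\end{definition}

In these terms, the main theorem of \cite{GPZ} gives (L) and (C) under the following condition, which implies that the process is nonexplosive.

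\begin{condition}\label{second}
There are a function $w':S\to(0,\infty)$, a constant $\rho'>0$ and sets $S_m\uparrow S$ such that $q_x(a)$ is bounded over $x\in S_m$, $a\in A(x)$ for each $m$, $\sum_y w'(y)q(y|x,a)\le\rho'w'(x)$ on $\K$, and $\inf_{x\notin S_m}w'(x)/w(x)\to\infty$.
\end{condition}

We shall work with the associated DTMDP $\{X_k,A_k\}$, whose policies are called strategies. Put
\[
g(x,a):=\frac1{\alpha+q_x(a)},\quad T(y|x,a):=I\{y\ne x\}\,g(x,a)\frac{w(y)q(y|x,a)}{w(x)},\quad r_c(x,a):=-\frac{g(x,a)c(x,a)}{w(x)}.
\]
With the probability $1-T(S|x,a)$ the chain is killed, that is, sent to a cemetery, where all functions vanish. By Condition \ref{basic}(a), this probability is at least $(\alpha-\rho)g(x,a)$. Hence $\E_x^\sigma\sum_k g(X_k,A_k)\le1/(\alpha-\rho)$ for each strategy $\sigma$.

\begin{lemma}\label{reduction}
Let $x\in S$. For each policy $\pi$ there is a strategy $\sigma$, and for each strategy $\sigma$ there is a policy $\pi$, such that
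\[
J(x,\pi,c)=-w(x)\,\E_x^\sigma\sum_{k\ge0}r_c(X_k,A_k),\quad\forall~c\in{\cal C}_l.
\]
Stationary strategies correspond to stationary policies, and each $f\in F$ corresponds to itself.
\end{lemma}
\pf This is the reduction of \cite{Feinberg} applied to the $w$-transformed model, as in the proof of the main theorem of \cite{GPZ}. That step does not use Condition \ref{second}. \epf

The value function $V:=-J^*(\cdot,c)/w$ of the DTMDP is bounded from above, and satisfies the optimality equation
\[
V(x)=\sup_{a\in A(x)}\Big\{r_c(x,a)+\sum_yT(y|x,a)V(y)\Big\}.
\]
An action attaining this supremum is called conserving. If $c\in{\cal C}_b$, then $V$ is bounded, and conserving actions exist by Condition \ref{basic}(b). So by Theorem \ref{vdw}(a), for each $c\in{\cal C}_b$ and $\delta>0$ there is $f\in F$ such that
\begin{equation}\label{near}
J(x,f,c)\le J^*(x,c)+\delta w(x),\quad\forall~x\in S.
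\end{equation}

\section{Main statements and their proofs}\label{sec3}
\subsection{Conditions, statements and comments}

\begin{condition}\label{cont}
For each $x\in S$, the function $f\mapsto J(x,f,w)$ is continuous on $F$.
\end{condition}

\begin{theorem}\label{th1}
Let $S$ be denumerable and Condition \ref{basic} be satisfied. The following assertions are equivalent, and they imply property {\rm(L)}.
\begin{itemize}
\item[(a)] Condition \ref{cont} is satisfied.
\item[(b)] The model has property {\rm(C)}.
\item[(c)] Problem (\ref{constrained}) has an optimal policy in $\Pi$ whenever $N=1$, $c_0,c_1\in{\cal C}_b$, and some policy satisfies the constraint strictly.
\end{itemize}
\end{theorem}

In the next two statements, $A(x)=\{0,1\}$, $\alpha=1$ and $w\equiv1$, so that Condition \ref{basic} holds automatically. Let ${\cal Q}$ be the set of all conservative and stable transition rates on the countably infinite set $S$ with these actions. It is a Borel subset of $\mathbb{R}^{S\times\K}$. A word is a finite binary sequence. A set $M$ of words is called \emph{thin} if every infinite binary sequence has only finitely many prefixes in $M$.

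\begin{theorem}\label{th2}
To each set $M$ of words one can assign a model $q^M\in{\cal Q}$, each entry of which depends on $M$ only through the membership of at most one word, so that the following assertions hold.
\begin{itemize}
\item[(a)] Every $q^M$ has property {\rm(B)}, and none has property {\rm(C)}.
\item[(b)] If $M$ is thin, then $q^M$ has property {\rm(L)}.
\item[(c)] If $M$ is not thin, then some real-valued cost rate $c\ge-1$ has no optimal policy in $\Pi$.
\end{itemize}
\end{theorem}

In particular, both implications in (C)$\Rightarrow$(L)$\Rightarrow$(B) are strict.

\begin{definition}
A test function condition is a condition on $q\in{\cal Q}$ of the form ``there exists $\theta\in\mathbb{R}^{\mathbb{N}}$ such that $(q,\theta)\in G$'', where $G\subseteq{\cal Q}\times\mathbb{R}^{\mathbb{N}}$ is a Borel set.
\end{definition}

The sequence $\theta$ can encode countably many constants, subsets of $S$, functions on $S$ or $\K$, and stationary policies. The set $G$ can express countably many equations, drift inequalities, and requirements on limits and series. Condition \ref{second} is one example.

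\begin{theorem}\label{th3}
\begin{itemize}
\item[(a)] The models in ${\cal Q}$ with property {\rm(C)} form a Borel set, and so do those with property {\rm(B)}.
\item[(b)] The models in ${\cal Q}$ with property {\rm(L)} form a complete coanalytic set. Consequently, no test function condition is equivalent to {\rm(L)}. More precisely, every test function condition sufficient for {\rm(L)} fails for some $q^M$ with a thin $M$.
\end{itemize}
\end{theorem}

Let us comment on Condition \ref{cont}. The finite horizon sums are continuous in $f$, see the proof of Lemma \ref{lsc}. By Dini's theorem, the condition is therefore equivalent to
\begin{equation}\label{tail}
\lim_{n\to\infty}\sup_{f\in F}\E_x^f\sum_{k\ge n}g(X_k,A_k)=0,\quad\forall~x\in S.
\end{equation}
Sch\"al's condition \cite{Schal} for $c=-w$ is (\ref{tail}) with the supremum taken over all strategies. Continuity in the stationary policy is a classical hypothesis \cite{Hordijk}. For the expected lifetime in an absorbing model, it is equivalent to the uniform condition over all strategies, see \cite{CH} and Chapter 7 of \cite{Altman}. Here this equivalence fails.

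\begin{example}\rm
Let $\alpha=1$, $w\equiv1$ and $\gamma_n:=4^{-n-1}$. There are an absorbing state $-1$, and states $n$ and $e_n$, $n\ge0$, both of which are left at the rate $\gamma_n^{-2}-1$. From $e_n$ the process jumps to $e_{n+1}$. At $n$, action $1$ leads to $n-1$, and action $0$ leads to $e_n$ with probability $\gamma_n$ and to $n+1$ otherwise.

Action $0$ is used at $n$ at most $1/\gamma_n$ times on average, so $n$ is visited at most $4/\gamma_n$ times on average. Let $f,f'\in F$ agree on $\{0,\dots,m\}$, and start from $x<m$. The two chains coincide until they reach $m+1$. If they reach it, then $f(m)=f'(m)=0$, and they never go below $m$ again. Hence $|J(x,f,1)-J(x,f',1)|\le5\sum_{n\ge m}\gamma_n$, and Condition \ref{cont} holds.

On the other hand, the strategy that climbs from $0$ to $n$ and then descends reaches $-1$, where $g=1$, after more than $n$ steps and with probability at least $1-\sum_j(\gamma_j+2\gamma_j^2)>1/2$. So Sch\"al's condition fails. Condition \ref{second} fails for every choice of $w$, because the process can explode.
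\end{example}

The models $q^M$ are also explosive. Within ${\cal Q}$ this is unavoidable: if no $f\in F$ leads to an explosion, then $J(x,f,1)=1$ for all $f$, and Theorem \ref{th1} applies.

\subsection{Proof of Theorem \ref{th1}}

Here and in the next subsection, each lemma is stated at the point where the proof needs it.

\begin{lemma}\label{lsc}
If $0\le c\in{\cal C}_b$, then $J(x,\cdot,c)$ is lower semicontinuous on $F$. Under Condition \ref{cont}, $J(x,\cdot,c)$ is continuous for every $c\in{\cal C}_b$.
\end{lemma}
\pf By Condition \ref{basic}(b) and Scheff\'e's lemma, $a\mapsto T(\cdot|x,a)$ is continuous in $\ell^1$. By induction on $n$, $\E_x^f\sum_{k<n}r_c(X_k,A_k)$ is continuous in $f$. Monotone convergence gives the first assertion. If $|c|\le Lw$, then the two functions $J(x,\cdot,Lw\pm c)$ are lower semicontinuous. Under Condition \ref{cont} their sum is continuous, so both are continuous. \epf

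For $f\in F$, define $p_f\in{\cal C}_b$ by $p_f(y,a):=2^{-y}\min\{1,d(a,f(y))\}$. Then
\begin{equation}\label{pen}
\lim_{f'\to f}J(x,f',p_f)=0;\qquad J(x,\pi,p_f)=0~\Longrightarrow~J(x,\pi,\cdot)=J(x,f,\cdot).
\end{equation}
The first relation holds because $\sup_yp_f(y,f'(y))\to0$. The second holds because the strategy corresponding to $\pi$ must select $A_k=f(X_k)$ almost surely.

\medskip\noindent\textit{(b)$\Rightarrow$(c)$\Rightarrow$(a).} The first implication is trivial. Suppose (a) fails. By Lemma \ref{lsc}, there are $x\in S$, $\delta>0$ and $f_k\to f$ with $J(x,f_k,w)>J(x,f,w)+\delta$. Take $c_0=p_f$, $c_1=-w$ and $d_1=-J(x,f,w)-\delta$. Each $f_k$ is strictly feasible. By (\ref{pen}), the infimum in (\ref{constrained}) is zero, and no feasible policy attains it. So (c) fails.

\medskip\noindent\textit{(a)$\Rightarrow$(L).} Each $c\in{\cal C}_l$ is the limit of an increasing sequence $c^k\in{\cal C}_b$. Let $f_k$ satisfy (\ref{near}) for $c^k$ and $\delta=1/k$, and let $f$ be a limit point of $\{f_k\}$. For $m\le k$ we have $J(x,f_k,c^m)\le J^*(x,c)+w(x)/k$. By Lemma \ref{lsc}, $J(x,f,c^m)\le J^*(x,c)$ for all $m$ and $x$. By monotone convergence, $f$ is optimal.

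\medskip\noindent\textit{(a)$\Rightarrow$(b).} Fix $x$ and $N$. Let $\Lambda$ be the set of tuples $\lambda=(\lambda_i,f_i)_{i=1}^{N+2}$, where $(\lambda_i)$ is a probability vector, and the policies $f_i\in F$ all agree outside some set of at most $N+1$ states. Disagreement at $N+2$ states is an open condition, so $\Lambda$ is compact. Put $J(\lambda,c):=\sum_i\lambda_iJ(x,f_i,c)$, with $0\cdot\infty:=0$. This function of $\lambda$ is continuous for $c\in{\cal C}_b$, and hence lower semicontinuous for $c\in{\cal C}_l$.

We use the following finite models. Take $f^0\in F$, a finite set $K\ni x$, and finite nonempty sets $A'(y)\subseteq A(y)$, $y\in K$. Use $f^0$ outside $K$, and observe the DTMDP only at its visits to $K$. The resulting kernel $T_K$ has row sums less than one. By Theorem \ref{finite}, the vectors of expected state-action counts form the polytope ${\cal M}$ given by
\begin{equation}\label{poly}
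\mu\ge0,\qquad\sum_a\mu(y,a)=I\{y=x\}+\sum_{y',a}\mu(y',a)T_K(y|y',a),\quad y\in K.
\end{equation}
Splitting the trajectory at its visits to $K$ shows that the total cost is a linear function of $\mu$, possibly with infinite coefficients. Every point of ${\cal M}$ is generated by a stationary strategy. Hence for each $\lambda\in\Lambda$ there is a stationary policy $\varphi$ with $J(x,\varphi,c)=J(\lambda,c)$ for all $c\in{\cal C}_l$.

\begin{lemma}\label{match}
Under Condition \ref{cont}, for all $c_0,\dots,c_N\in{\cal C}_l$ and $\pi\in\Pi$, there is $\lambda\in\Lambda$ such that $J(\lambda,c_j)\le J(x,\pi,c_j)$, $j=0,\dots,N$.
\end{lemma}
\pf First let all $c_j$ belong to ${\cal C}_b$. The set $Y\subseteq\mathbb{R}^{N+1}$ of the cost vectors of all $\lambda\in\Lambda$ is compact. By (\ref{near}) applied to linear combinations of the $c_j$, and by the separation theorem, the cost vector of $\pi$ lies in the closed convex hull of those of the policies $f\in F$. By Lemma \ref{lsc}, it suffices to use the policies $f$ that differ from a fixed $f^0$ at finitely many states. Any finite convex combination of their cost vectors is the cost vector of a point of some polytope ${\cal M}$. We show that it lies in $Y$, by the usual count of randomizations \cite{Ross}.

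Add to (\ref{poly}) the $N+1$ equations prescribing the costs, and take a vertex $\mu$ of the resulting polytope. Let $K':=\{y:\sum_a\mu(y,a)>0\}$. The columns corresponding to the positive coordinates of $\mu$ are linearly independent, and they vanish in the rows $y\in K\setminus K'$. So there are at most $|K'|+N+1$ positive coordinates, and at most $N+1$ states carry more than one action. Shrink $A'(y)$ to the actions carried by $\mu$ for $y\in K'$, and to a single action for $y\notin K'$. By Theorem \ref{finite}, $\mu$ is a convex combination of the vectors of deterministic stationary strategies that agree outside $N+1$ states. By Carath\'eodory's theorem, $N+2$ of them suffice to reproduce the cost vector. Since $Y$ is closed, it contains the cost vector of $\pi$.

In general, take $c_j^k\uparrow c_j$ with $c_j^k\in{\cal C}_b$, and $\lambda^k\in\Lambda$ with $J(\lambda^k,c^k_j)=J(x,\pi,c^k_j)$ for all $j$. A limit point $\lambda$ of $\{\lambda^k\}$ satisfies $J(\lambda,c_j^m)\le J(x,\pi,c_j)$ for all $m$ and $j$. Let $m\to\infty$. \epf

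If (\ref{constrained}) has a feasible policy, then $\{\lambda\in\Lambda:J(\lambda,c_j)\le d_j,~j=1,\dots,N\}$ is nonempty and compact, and $J(\cdot,c_0)$ attains its minimum on it. By Lemma \ref{match}, the corresponding stationary policy is optimal. \epf

\subsection{Proof of Theorem \ref{th2}}

The model is a binary tree of corridors. Each corridor leads towards the root and has many small leaks, which lead away from the root and which the controller may close. A cost rate may put any price on closing a leak. However, closing a leak sends the process back to the entrance of the corridor very many times, so that the leaks before it have to be closed at almost no cost. It will follow that nearly optimal strategies can close essentially only one more leak per corridor than a conserving policy does, which makes a negligible difference. The words in $M$ mark the corridors in which a shortcut disables this mechanism.

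\medskip\noindent\textit{The model.} For a word $s$, let $|s|$ be its length and $s^-$ its parent, and write $s\preceq s'$ if $s$ is a prefix of $s'$. For $n\ge0$ put
\[
\eps_n:=100^{-n-1},\qquad\ell_n:=2\eps_n^{-2},\qquad U_n:=5\ell_n\eps_n^{-4\ell_n-1},\qquad g_n:=\eps_n^5/U_n.
\]
The state space consists of an absorbing state $z$, a \emph{ray} $e_0,e_1,\dots$, and, for each word $s$, a \emph{corridor} $\{(s,i):0\le i<\ell_{|s|}\}$ with the \emph{entrance} $(s,0)$. We write $(s,\ell_{|s|})$ for $(s^-,0)$, or for $z$ if $s$ is empty. The \emph{level} of $e_n$ is $n$, that of the corridor of $s$ is $|s|$, and that of $z$ is $-1$.

For $x$ of level $n\ge0$ and $y\ne x$, put $q^M(y|x,a):=(g_n^{-1}-1)P(y|x,a)$, where the stochastic kernel $P$ is as follows. From $e_n$, both actions lead to $e_{n+1}$. From $(s,i)$, with $|s|=n$ and $\eps=\eps_n$:
\begin{itemize}
\item action $0$ (\emph{open}) leads to $(s,i+1)$ with probability $1-\eps^2$, to $e_n$ with probability $\eps^3$, and to each of $(s0,0)$ and $(s1,0)$ with probability $(\eps^2-\eps^3)/2$; the last three transitions are called \emph{leaks};
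\item if $i\ge1$, action $1$ (\emph{close}) leads to $(s,i+1)$ with probability $\eps^4$, and to $(s,0)$ otherwise;
\item if $i=0$, action $1$ leads to $(s,1)$ if $s\notin M$, and to $(s,\ell_n)$ if $s\in M$.
\end{itemize}
In the DTMDP, $g(z)=1$, $g=g_n$ on level $n$, and $T=(1-g_n)P$ there. The killing probability at $x$ equals $g(x)$, so $\E\sum_kg(X_k)\le1$.

\begin{lemma}\label{count}
For every $M$, strategy, initial state and $n\ge0$, the expected total number of entries into the corridors of level $n$ is at most $3/\eps_n$, and
\[
\E\sum_kg(X_k)I\{\mbox{the level of $X_k$ is at least }n\}\le\eps_n^4.
\]
\end{lemma}
\pf A leak from level $n$ leads to the ray with probability $\eps_n$, and there is no return from the ray. So there are at most $1/\eps_n$ such leaks on average. An entry from level $n-1$ is a leak from that level. Between two entries from level $n+1$ there is a leak from level $n$. This gives the first bound. At each step in a corridor, the chain advances or leaves with probability at least $\eps_n^4$. So a sojourn in a corridor lasts at most $\ell_n\eps_n^{-4\ell_n}$ steps on average. Counting also a possible initial sojourn and a visit to $e_n$, the expected number of steps on level $n$ is at most $U_n$. Finally, $\sum_{j\ge n}\eps_j^5\le\eps_n^4$. \epf

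\noindent\textit{Failure of (C), and part (c).} Let $\zeta$ be an infinite binary sequence, and $\zeta_n$ its prefix of length $n$. Let $f_\infty\in F$ open throughout the corridors of all $\zeta_n$, and use action $1$ elsewhere. Let $f_m$ be obtained from $f_\infty$ by closing throughout the corridor of $\zeta_m$. For $m\le\infty$, let $h_m$ be the probability that the DTMDP reaches $z$ from $o:=(\emptyset,0)$ under $f_m$.

\begin{lemma}\label{gap}
$h_\infty\le1/3$, and $h_m\ge5/6$ for each finite $m$.
\end{lemma}
\pf Consider the ideal chain in which there is no killing, and every leak goes to one of the two children with equal probabilities. The actual chain can be coupled with it up to the moment of killing or of entering the ray. In the ideal chain, a closed corridor always returns the process to the entrance of its parent. An open corridor is passed without a leak with probability $\beta_n=(1-\eps_n^2)^{\ell_n}\in[1/8,1/7]$. Along the prefixes of $\zeta$ we thus see a birth-and-death chain, in which the odds of moving away from the root rather than towards it are $(1-\beta_n)/(2\beta_n)\in[3,4]$. Under $f_\infty$ it reaches $z$ with probability at most $1/3$.

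Under $f_m$ it is reflected at $\zeta_m$, and reaches $z$ almost surely. The expected number of moves from $\zeta_n$ to $\zeta_{n+1}$, $n<m$, is the product of the first $n+1$ odds. So the expected number of leaks from level $n$ is at most $2\cdot4^{n+1}$. By Lemma \ref{count}, the coupling breaks down before $z$ is reached with probability at most $\sum_n2\cdot4^{n+1}\eps_n+\eps_0^4=1/12+\eps_0^4<1/6$. \epf

We have $f_m\to f_\infty$, whereas $J(o,f_m,1)\ge5/6$ and $J(o,f_\infty,1)\le1/3+\eps_0^4$. By Theorem \ref{th1}, property (C) fails for every $M$.

Now suppose $\zeta_m\in M$ for infinitely many $m$. For such $m$, let $\nu_m<\infty$ be the expected number of visits to $(\zeta_m,0)$ from $o$ under $f_m$. This state is reached with probability at least $h_m-h_\infty\ge1/2$. Hence $\nu_m>0$, and the expected number of visits from any other initial state is at most $2\nu_m$. Define $b_m>0$ by
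\[
h_m-b_m\nu_m=\frac23-\frac1{m+3},
\]
and note that $b_m\nu_m\le1$. Define the reward $r$ as follows. It is $1$ at $z$. It is $-b_m$ for action $1$ at $(\zeta_m,0)$ when $\zeta_m\in M$. It is $-4$ for any other action in a corridor that differs from $f_\infty$. It is zero otherwise. Then $r=r_c$ for the real-valued cost rate $c:=-r/g\ge-1$. For $\zeta_m\in M$, the policy $f_m$ earns $2/3-1/(m+3)$ from $o$, because it visits only the entrance of the corridor of $\zeta_m$. Hence $V(o)\ge2/3$.

Let $f\in F$, and obtain $f'$ by replacing each action of $f$ that has the reward $-4$ by the action of $f_\infty$. Started from $o$, $f'$ generates the same chain as $f_\infty$, or as some $f_m$ with $\zeta_m\in M$. So it earns less than $2/3$ from $o$, and at least $-2$ from each state that it visits. The chains under $f$ and $f'$ coincide until $f$ first receives $-4$, and from that moment $f$ earns at most $-3$. Therefore $f$ also earns less than $2/3$ from $o$. No $f\in F$ is optimal, and by Theorem \ref{vdw}(b) and Lemma \ref{reduction} no policy is optimal. This proves part (c).

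\medskip\noindent\textit{Conserving policies.} It remains to prove (B) for every $M$, and (L) for thin $M$. Fix $c\in{\cal C}_l$. After scaling, $c\ge-1$, so that $r:=r_c\le g$ and $V\le1$. Let $f\in F$ select a conserving action at each state. If $V(x)>-\infty$, then
\[
V(x)=\E_x^f\Big[\sum_{j<k}r(X_j,A_j)+V(X_k)\Big].
\]
So $f$ is optimal provided that $V^+(X_k)\to0$ almost surely under $f$, for each initial state.

The sequence $V^+(X_k)+\sum_{j<k}g(X_j)$ is an $L^1$-bounded submartingale under $f$. Hence $V^+(X_k)$ converges almost surely. Fix $v>0$. We have to show that the event
\[
\Omega_v:=\{\lim_kV^+(X_k)>v\}
\]
is null. On $\Omega_v$ the chain is never killed, and it never enters the ray, since $V(e_n)\le\eps_n^4$. By Lemma \ref{count}, it visits each level finitely often. It moves only between neighbouring corridors. Therefore, almost surely on $\Omega_v$, there is an infinite binary sequence $\zeta$ with the following property.
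\begin{itemize}
\item[($*$)] For all large $n$, the chain makes a leak from the corridor of $\zeta_n$ to $(\zeta_{n+1},0)$, it eventually stays in the corridors of the words extending $\zeta_n$, and $V(\zeta_n,0)>v$.
\end{itemize}

We collect some estimates for one corridor. Let $|s|=n$, and write $\eps=\eps_n$, $\eta=\eps^4$, $\ell=\ell_n$ and $V_i=V(s,i)$. Assume that
\begin{equation}\label{high}
V_0>v\ge8\eps.
\end{equation}
If every trajectory from $x$ stays on levels $\ge n$ until it hits $y$, then $V(x)\le V^+(y)+\eta$ by Lemma \ref{count}. In particular, $V(s0,0)$ and $V(s1,0)$ are at most $V_0+\eta$, and
\begin{equation}\label{mono}
V_i\le V_j^++\eta\quad\mbox{for $0\le i\le j\le\ell$, provided that $s\notin M$ or $j=\ell$.}
\end{equation}
Write $PV(x,a):=\sum_yP(y|x,a)V(y)$. Where $V(x)>-\infty$, define the regret
\[
R(x,a):=V(x)-r(x,a)-\sum_yT(y|x,a)V(y)\in[0,\infty].
\]
On level $n$ we have $r\le g_n\le\eta$, and hence
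\begin{equation}\label{regret}
R(x,a)\ge V(x)-\eta-(PV(x,a))^+.
\end{equation}
Since $R(x,f(x))=0$, it follows that
\begin{equation}\label{open}
f(s,i)=0,~V_i>\eta\quad\Longrightarrow\quad V_i\le(1-\eps^2)V_{i+1}+(\eps^2-\eps^3)V_0+2\eta.
\end{equation}

\medskip\noindent\textit{Property (B).} Let $|c|\le1$, and let $M$ be arbitrary. Assume (\ref{high}). By (\ref{mono}), $V_\ell\ge V_0-\eta>0$ and $V_i\le V_\ell+\eta$ for all $i$. Closing throughout the corridor leads from $(s,i)$ to $(s,\ell)$ unless the chain is killed. By Lemma \ref{count}, the probability of killing and the expected loss on the way are both at most $\eta$. So $V_i\ge V_\ell-2\eta>\eta$. If $f(s,i)=0$, then (\ref{open}) gives
\[
V_\ell-2\eta\le V_\ell+3\eta-\eps^3V_0<V_\ell-5\eta,
\]
which is absurd. Thus, under $f$, no leak is possible from a corridor satisfying (\ref{high}). By ($*$), $\Omega_v$ is null. This completes the proof of part (a).

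\medskip\noindent\textit{Part (b).} Now $c\ge-1$ is arbitrary.

\begin{lemma}\label{one}
Let $s\notin M$ satisfy (\ref{high}). Let $m$ be the least $i$ with $f(s,i)=0$, with $m=\ell$ if there is no such $i<\ell$. Then $R((s,i),1)\ge\eta$, and hence $f(s,i)=0$, for $m<i<\ell$.
\end{lemma}
\pf Let $m<\ell$. By (\ref{mono}), $V_i\ge V_0-\eta>\eta$ for all $i$, and $V_j\ge V_i-\eta$ for $j\ge i$. Applying (\ref{open}) at $i=m$, we get
\[
(1-\eps^2)(V_{m+1}-V_0)\ge\eps^3V_0-3\eta\ge5\eta.
\]
Hence $V_i\ge V_0+4\eta$ for all $i>m$. For $m<i<\ell$ we also have $PV((s,i),1)\le V_0+\eta$, because $V\le1$. Now apply (\ref{regret}). \epf

Fix a word $s_0\notin M$ of length $n_0$ that satisfies (\ref{high}). Let $H$ be the set of words $s\succeq s_0$ such that $s'\notin M$ and $V(s',0)>v$ whenever $s_0\preceq s'\preceq s$. Let $D$ be the union of the corridors of all the words $s\succeq s_0$. Let $\Gamma$ be the event that the chain stays in $D$ forever, and is in the corridors of $H$ at infinitely many steps. Put $\psi(x):=\PP_x^f(\Gamma)$.

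\begin{lemma}\label{key}
$V(x)\le1-\psi(x)+v$ for each $x\in D$.
\end{lemma}
\pf The chain can leave $D$ only to $z_0:=(s_0,\ell_{n_0})$, to the ray, or to the cemetery. If $x\in D$ lies in the corridor of a word $s'\notin H$, let $\hat x$ be the entrance of the corridor of the longest prefix of $s'$ that belongs to $H$. Consider the auxiliary chain that moves according to $P(\cdot|x,f(x))$ in the corridors of $H$, jumps from every other $x\in D$ to $\hat x$, and is stopped outside $D$. Let $\phi(x)$ be its probability of reaching $z_0$.

In the corridors of $H$ we have $\psi(x)\le\sum_yP(y|x,f(x))\psi(y)$. Elsewhere in $D$ we have $\psi(x)\le\psi(\hat x)$, because $\Gamma$ requires a visit to $\hat x$. Also $\psi(z_0)=0$. So $1-\psi$ is nonnegative and superharmonic for the auxiliary chain, and equals one at $z_0$. Hence $\phi\le1-\psi$, and it suffices to prove that $V\le\phi+v$ on $D$.

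Let $s\in H$, write $\phi_i:=\phi(s,i)$, and take $m$ from Lemma \ref{one}. Put $m':=\min\{m+1,\ell\}$. A path to $z_0$ from $(s,i)$ passes through $(s,j)$ for every $j\ge i$, and a path from a child of $s$ passes through $(s,0)$. Therefore
\[
\phi(s0,0),~\phi(s1,0)\le\phi_0\le\phi_1\le\dots\le\phi_\ell.
\]
Since $f$ closes at all $i<m$, we have $\phi_0=\dots=\phi_m$. If $m<\ell$, then $\phi_m\ge(1-\eps^2)\phi_{m+1}$. In either case $\phi_{m'}\le\phi_0+\eps^2$. Define $\Phi(s,i):=\phi_{\max\{i,m'\}}$ for $s\in H$ and $0\le i<\ell$, and $\Phi:=\phi$ elsewhere. Thus $\phi\le\Phi\le\phi+\eps_n^2$ on the part of $D$ of level $n$.

Put $\kappa(x,y):=\eps_n^2$ if $y\in D$ lies in a corridor of level $n$ that does not contain $x$, and $\kappa(x,y):=0$ otherwise. Then $\Phi(y)-\kappa(x,y)\le\phi(y)$ whenever $y$ is outside the corridor of $x$. We claim that, for $x\in D$ with $V(x)>-\infty$ and for both actions,
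\begin{equation}\label{super}
\sum_yP(y|x,a)\,[\Phi(y)-\kappa(x,y)]\le\Phi(x)+R(x,a).
\end{equation}
There are four cases.
\begin{itemize}
\item If $x$ is not in a corridor of $H$, then the bracket is at most $\phi(\hat x)=\Phi(x)$ for every possible successor $y$.
\item If $x=(s,i)$ with $s\in H$ and $i<m'$, then it is at most $\phi_{m'}=\Phi(x)$ for every possible successor $y$.
\item If $x=(s,i)$ with $s\in H$, $i\ge m'$ and $a=0$, then $a=f(x)$ by Lemma \ref{one}. The left side is at most $\sum_yP(y|x,f(x))\phi(y)=\phi_i=\Phi(x)$.
\item If $x=(s,i)$ with $s\in H$, $i\ge m'$ and $a=1$, then the left side is at most $\phi_{m'}+\eta\le\Phi(x)+R(x,1)$, by Lemma \ref{one}.
\end{itemize}

Let $x\in D$ with $V(x)>-\infty$, and let the strategy $\sigma$ earn at least $V(x)-\delta$ from $x$. For each $k$,
\[
V(x)-\delta\le\E_x^\sigma\Big[\sum_{j<k}r(X_j,A_j)+V(X_k)\Big]=V(x)-\E_x^\sigma\sum_{j<k}R(X_j,A_j).
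\]
All the terms here are integrable, because $r$ and $V$ are bounded from above. So the expected total regret is at most $\delta$. By Lemma \ref{count}, the expected sum of all $\kappa(X_j,X_{j+1})$ is at most $3\sum_{n\ge n_0}\eps_n$. The right side of (\ref{super}) is nonnegative, so (\ref{super}) remains valid with $T$ in place of $P$. Summing it up to the exit from $D$ gives
\[
\PP_x^\sigma(z_0\mbox{ is reached})\le\Phi(x)+\delta+3\sum_{n\ge n_0}\eps_n.
\]
The expected reward before reaching $z_0$ is at most $\eps_{n_0}^4$, and $V(z_0)\le1$. Letting $\delta\downarrow0$, we obtain
\[
V(x)\le\phi(x)+\eps_{n_0}^2+\eps_{n_0}^4+3\sum_{n\ge n_0}\eps_n\le\phi(x)+4\eps_{n_0}\le\phi(x)+v,
\]
as required. \epf

Let $\Gamma_j$ be the event that $(X_j,X_{j+1},\dots)$ belongs to $\Gamma$. For $k\ge j$, we have $\PP^f(\Gamma_j|X_0,\dots,X_k)\le\psi(X_k)$. By L\'evy's zero-one law, $\psi(X_k)\to1$ almost surely on $\Gamma_j$. By Lemma \ref{key}, $\Gamma_j\cap\Omega_v$ is null.

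Now let $M$ be thin. Then the sequence $\zeta$ in ($*$) has only finitely many prefixes in $M$. If $s_0$ is a sufficiently long prefix of $\zeta$, all the longer prefixes belong to the corresponding set $H$, and the trajectory lies in $\Gamma_j$ for some $j$. There are countably many pairs $(s_0,j)$. So $\Omega_v$ is null, and $f$ is optimal. \epf

\subsection{Proof of Theorem \ref{th3}}

By scaling, we may take the cost rates from the compact space $[-1,\infty]^{\K}$. As a limit of finite horizon sums, $J(x,f,c)$ is Borel in $(q,f,c)$. Moreover,
\[
J^*(x,c)=\inf_n\sup_m\min_\sigma\E_x^\sigma\Big[\sum_{k<m}(g\min\{c^+,m\})(X_k,A_k)-\sum_{k<n}(gc^-)(X_k,A_k)\Big].
\]
Indeed, it suffices to use randomized Markov strategies, which form a compact product space. The expectation is continuous on this space and increases with $m$, so $\sup_m$ and $\min_\sigma$ can be interchanged. The minimum is given by a finite backward recursion. Hence $J^*(x,c)$ is Borel in $(q,c)$.

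\medskip\noindent\textit{Part (a).} By Theorem \ref{th1}, (C) is equivalent to (\ref{tail}). The expectation in (\ref{tail}) is lower semicontinuous in $f$, so the supremum may be taken over a fixed countable dense subset of $F$. Thus (C) defines a Borel set.

Let ${\cal Q}_0$ be the Borel set of the models such that, for each $x$,
\begin{equation}\label{tight}
\lim_{n\to\infty}\sup_{\pi\in\Pi}u_n(\pi)=0,\quad\mbox{where }u_n(\pi):=J(x,\pi,I\{\cdot\ge n\}).
\end{equation}
In every model, $1\ge u_n\downarrow0$ pointwise. Under (B), every countable convex combination of the $u_n$ attains its supremum. By Theorem \ref{simons}, some finite convex combinations then have arbitrarily small suprema, and each of them dominates $u_n$ for large $n$. So (B) implies that $q\in{\cal Q}_0$.

Let $Z$ be the Borel set of all $(q,x,c,f)\in{\cal Q}_0\times S\times[-1,1]^{\K}\times F$ such that
\begin{equation}\label{Z}
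J^*(x,c+p_f)=J^*(x,c)<J(x,f,c).
\end{equation}
Suppose (\ref{Z}) holds. A policy $\pi$ optimal for $c+p_f$ would satisfy $J(x,\pi,p_f)=0$ and $J(x,\pi,c)=J^*(x,c)$, contrary to (\ref{pen}). So (B) fails. Conversely, suppose $q\in{\cal Q}_0$ and no member of $F$ is optimal for some $c\in[-1,1]^{\K}$. Take $f_k$ satisfying (\ref{near}) with $\delta=1/k$, a limit point $f$ of $\{f_k\}$, and a state $x$ at which $f$ is not optimal. By (\ref{pen}), (\ref{Z}) holds. Thus the projection of $Z$ is the set of the models in ${\cal Q}_0$ without (B).

Fix $q\in{\cal Q}_0$. By (\ref{tight}), $J^*(x,\cdot)$ is continuous on $[-2,2]^{\K}$. The function $J(x,f,c)$ is a pointwise limit of continuous functions of $(c,f)$. So the equality in (\ref{Z}) defines a closed set, and the inequality defines an $F_\sigma$ set. The sections of $Z$ are therefore $\sigma$-compact. By Theorem \ref{dst}(a), its projection is Borel, and so (B) defines a Borel set.

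\medskip\noindent\textit{Part (b).} Given $(q,c)$, let $\hat c$ equal $c$ on the conserving actions, and $+\infty$ on the others. This depends on $(q,c)$ in a Borel way. We claim that $c$ has a deterministic stationary optimal policy if and only if
\begin{equation}\label{hat}
J^*(x,\hat c)=J^*(x,c),\quad\forall~x\in S.
\end{equation}
An optimal $f\in F$ is conserving, so (\ref{hat}) is necessary. Conversely, assume (\ref{hat}). Restrict the DTMDP to the conserving actions and to the set $\{V>-\infty\}$, which is closed under them. The rewards of this model are real-valued, and its value function is $V$. Each of its strategies satisfies
\[
\E_x^\sigma\sum_{j<k}r_c(X_j,A_j)=V(x)-\E_x^\sigma V(X_k).
\]
Fix $x$ and put $k_0:=0$. Having defined a strategy up to the step $k_{i-1}$, continue from the current state with a $1/i$-optimal strategy. The result is $1/i$-optimal from $x$, so $\E_xV(X_{k_i})\le2/i$ for some $k_i>k_{i-1}$. The strategy defined by this induction is optimal from $x$. Theorem \ref{vdw}(b) now gives an optimal $f$, and the claim follows.

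Property (L) says that the Borel relation (\ref{hat}) holds for all $c$. So it defines a coanalytic set. For a tree ${\cal T}$ on $\mathbb{N}$, put
\[
M({\cal T}):=\{0^{k_1}10^{k_2}1\cdots0^{k_j}1:~(k_1,\dots,k_j)\in{\cal T}\}.
\]
This set is thin if and only if ${\cal T}$ has no infinite branch. By Theorem \ref{th2}, the mapping ${\cal T}\mapsto q^{M({\cal T})}$ is continuous, and $q^{M({\cal T})}$ has (L) if and only if ${\cal T}$ has no infinite branch. Completeness follows from Theorem \ref{dst}(b).

Finally, the trees ${\cal T}$ for which $q^{M({\cal T})}$ satisfies a given test function condition form an analytic set. If the condition is sufficient for (L), none of these trees has an infinite branch. By Theorem \ref{dst}(b), they cannot exhaust the trees without an infinite branch. \epf

\section{Conclusion}\label{sec4}
For denumerable models under Condition \ref{basic}, the second drift function of \cite{GPZ} can be replaced by Condition \ref{cont}, and by nothing weaker if the assertion about the constrained problems is to be kept. The assertion about the unconstrained problems holds more widely, and no test function condition describes exactly where it holds, even with two actions and $w\equiv1$. In the same class, solvability for all bounded cost rates is a Borel property. The negative result applies to any class of models containing ${\cal Q}$. The models used to prove it are explosive and have very rapidly growing rates. We have not obtained an exact condition for the constrained problems on an uncountable state space.

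\appendix
\section{Appendix}

The first statement is due to van der Wal \cite{vdW}.
\begin{theorem}\label{vdw}
Consider a total reward DTMDP with a countable state space, a real-valued reward $r$ and the value function $V$. Suppose $u^*(x):=\sup_\sigma\E_x^\sigma\sum_kr^+(X_k,A_k)<\infty$ for each $x$.
\begin{itemize}
\item[(a)] If there is a conserving action at each state where $V\le0$, then for each $\delta>0$ some deterministic stationary strategy earns at least $V(x)-\delta u^*(x)$ from every $x$.
\item[(b)] If some strategy is optimal from every initial state, then so is some deterministic stationary strategy.
\end{itemize}
\end{theorem}

The next statement is the linear programming description of finite models, see \cite{Altman,Kallenberg}.
\begin{theorem}\label{finite}
Consider a DTMDP with finitely many states and actions, a fixed initial state, and a transition kernel whose row sums are less than one. The vectors of expected state-action counts are exactly the solutions of (\ref{poly}). Each of them is generated by a stationary strategy, and is a convex combination of those generated by deterministic stationary strategies.
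\end{theorem}

The following inequality is due to Simons \cite{Simons}.
\begin{theorem}\label{simons}
Let $\{u_n\}$ be a uniformly bounded sequence of real functions on a set $Y$. Suppose $\sum_n\lambda_nu_n$ attains its supremum whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
\[
\inf\Big\{\sup_Yu:~u\in{\rm conv}\{u_n\}\Big\}\le\sup_{y\in Y}\limsup_nu_n(y).
\]
\end{theorem}

A subset of a Polish space is analytic if it is a projection of a Borel set, and coanalytic if its complement is analytic. A coanalytic set is complete if every coanalytic subset of a zero-dimensional Polish space is its preimage under a continuous mapping. A tree on $\mathbb{N}$ is a set of finite sequences of nonnegative integers that is closed under taking prefixes. The trees form a compact metrizable space in the product topology. For the last statement, see Theorems 18.18 and 27.1 of \cite{Kechris}.
\begin{theorem}\label{dst}
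\begin{itemize}
\item[(a)] (Arsenin--Kunugui.) Let $X$ be a standard Borel space and $Y$ a Polish space. If a Borel set $Z\subseteq X\times Y$ has $\sigma$-compact sections $Z_x$, then its projection on $X$ is Borel.
\item[(b)] The set of trees on $\mathbb{N}$ without an infinite branch is complete coanalytic. In particular, it is not analytic.
\end{itemize}
\end{theorem}

\end{document}
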